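# Generalized Gaussian processes and their classical part: critical dimension and sharp thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $0<b<1$, the generalized Gaussian process with function $t_b=b^H$ is the sum of a classical and a free Gaussian process which are freely independent. We ask how much of the algebra $A$ of the classical summand can be moved, by a unitary of the free product, into the von Neumann algebra $\Gamma_b(\mathbb R^d)$ of the sum, for finite $d$.

A nonzero corner of $A$ can be moved if and only if $d\ge3$. For $d\ge3$ and $b\ge d/(2d-2)$, all of $A$ can be moved. For fixed $d\ge 3$ and $b\to0$, the largest such corner has trace asymptotic to $(2b)^{1-d/2}e^{-1-1/(2b)}/\Gamma(d/2)$. As $d\to\infty$, its trace passes from $0$ to $1$ at $bd=1$.

*MSC:* primary 46L54; secondary 46L10

**Keywords:** Generalized Gaussian processes; Free products; Intertwining of subalgebras; Divided differences; Riesz potentials

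## 1. Introduction

Let $H$ count the blocks of a pair-partition which have a crossing. M. Bożejko and W. Bożejko [B-B] realized the function $t_b=b^H$ by the process
$$Y_b(f)=\sqrt b\,G_1(f)+\sqrt{1-b}\,G_0(f),\qquad f\in\mathbb R^d,$$
where $G_1$ is the classical Gaussian process, $G_0$ is the free one, and the two are freely independent. For $b=1/2$ the law of $Y_b(f)$ is, up to scale, the limit law of random Markov matrices [B-D-J]. The process generates a von Neumann algebra $\Gamma_b(\mathbb R^d)$.

The problems about this algebra in [B-B] concern its abstract structure. The construction suggests another question: *does the sum remember its classical summand?* We show that the algebra $A$ of $G_1$ meets $\Gamma_b(\mathbb R^d)$ only in the scalars. Up to unitary conjugacy, however, a part of $A$ survives exactly when $d\ge3$, however small $b$ is.

Section 2 contains the definitions and the Fock model. In Section 3 we derive linear equations which obstruct conjugacy. The main theorem, in Section 4, gives a necessary and a sufficient condition in terms of Riesz potentials. In Section 5 we locate the edge of the surviving part for small $b$. In Section 6 a combinatorial lemma gives the threshold $bd=1$ in large dimension.

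For $d=1$ the relative position of the two algebras is described by Biane's subordination [Bi1, Bi2]. The inequality $\sigma^2V(x)<1$ below has the form of the outlier condition for one deformed Wigner matrix [C-D-F-F], an instance of the transition of [B-BA-P]. There the spikes have finite rank and lie outside the limiting spectrum. Here they fill a set of positive measure inside a continuous joint spectrum. Related recovery questions for one matrix of extensive rank are studied in [B-C-K-O]. We know of no earlier result on our question for $d\ge2$.

## 2. Definitions and remarks on the algebra $\Gamma_b(\mathbb R^d)$

Throughout, $0<b<1$ and $1\le d<\infty$. Let $\mu$ be the standard Gaussian measure on $\mathbb R^d$, let $A=L^\infty(\mu)$, and let $g_1,\dots,g_d$ be the coordinate functions. Let $s_1,\dots,s_d$ be a standard free semicircular system, and put
$$(M,\tau)=A*W^*(s_1,\dots,s_d),\qquad \sigma=\sqrt{(1-b)/b},\qquad X_i=g_i+\sigma s_i .$$
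Then $Y_b(e_i)=\sqrt b\,X_i$, so $N:=\Gamma_b(\mathbb R^d)$ is generated by the spectral projections of the $X_i$.

**Definition 1.** A Borel set $E\subset\mathbb R^d$ is **visible** if $uL^\infty(E)u^*\subset N$ for some unitary $u\in M$. It is **hidden** if the $N$-$A$-bimodule $L^2(M)1_E$ embeds in the coarse bimodule $L^2(M)\otimes L^2(M)$. We put
$$m(b,d)=\sup\{\mu(E):E\text{ is visible}\}.$$

Both properties pass to subsets.

**Remark 1.** A set which is both visible and hidden is null. More generally, let $E$ be hidden, let $\vartheta:L^\infty(E)\to N$ be a $*$-homomorphism, and let $v\in L^2(M)1_E$ satisfy $\vartheta(a)v=va$ for all $a$. Take unitaries $a_j$ of $L^\infty(E)$ tending weakly to $0$. In the coarse bimodule $\vartheta(a_j^*)va_j\to0$ weakly, while this vector equals $v$. Hence $v=0$. Thus no corner of $L^\infty(E)$ embeds into $N$ inside $M$ in the sense of Popa [P2].

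We use the usual Fock model (see [Sh], and [Bi-Sp] for free Wick products):
$$L^2(M)=\bigoplus_{n\ge0}\mathcal K_n,\qquad \mathcal K_n=L^2\big(\mu^{n+1};(\mathbb C^d)^{\otimes n}\big).$$
A vector $F$ is a sequence of kernels $F_n(x_0,\dots,x_n)$, and the $j$-th tensor leg sits between $x_{j-1}$ and $x_j$. Elementary tensors are written as words $a_0e_{i_1}a_1\cdots e_{i_n}a_n$. Let $\mathcal D$ be the span of the words with all $a_j\in\bigcap_{p<\infty}L^p(\mu)$. We need two standard facts.

($\alpha$) A function $a$ acts on the left by $a(x_0)$ and on the right by $a(x_n)$. The involution reverses and conjugates words. On the left, $s_i=\ell_i+\ell_i^*$, where $\ell_iw=1e_iw$. We have $\ell_i^*\mathcal K_0=0$ and $\ell_i^*a\ell_j=\delta_{ij}\tau(a)$.

($\beta$) The space $\mathcal D$ is an algebra contained in every $L^p(M)$, $p<\infty$. Left multiplication by a word is given by the Wick formula
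$$\sum_{k=0}^n a_0\ell_{i_1}a_1\cdots\ell_{i_k}a_k\ell^*_{i_{k+1}}a_{k+1}\cdots\ell^*_{i_n}a_n .$$
The words with bounded entries span a weakly dense $*$-subalgebra of $M$.

**Proposition 1.**

1. *Every element of $N$ is an $L^p$-limit of polynomials in $X_1,\dots,X_d$, for each $p<\infty$.*
2. *The space $L^2(N)$ is invariant under each $\ell_i^*$.*
3. *The algebra $A$ is maximal abelian in $M$. If $d\ge2$, then $N$ is a $\mathrm{II}_1$ factor and countable unions of visible sets are visible.*

**Proof.** (1) Since $\|X_i\|_p=O(\sqrt p)$, the Taylor series of $e^{\mathrm itX_i}$ converges in every $L^p$. Products of these unitaries span a weakly dense $*$-subalgebra of $N$. Apply Hölder's inequality and Kaplansky's theorem.

(2) Put $T_i=g_i+\sigma\ell_i$. By ($\alpha$),
$$\ell_i^*T_{j_1}\cdots T_{j_n}1=\sigma\sum_k\delta_{ij_k}\,\tau(g_{j_1}\cdots g_{j_{k-1}})\,T_{j_{k+1}}\cdots T_{j_n}1 .$$
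As $X_i=T_i+\sigma\ell_i^*$, the vector $X_{j_1}\cdots X_{j_n}1$ equals $T_{j_1}\cdots T_{j_n}1$ plus terms of lower degree in $T$. Hence $\mathbb C\langle X\rangle1=\mathbb C\langle T\rangle1$. This space is $\ell_i^*$-invariant and dense in $L^2(N)$.

(3) If $F$ commutes with $A$, then $(a(x_0)-a(x_n))F_n=0$ for all $a$, so $F_n=0$ for $n\ge1$.

The law of $X_i$ has a density [Bi1]. A diffuse subalgebra of one factor of a tracial free product has its relative commutant inside that factor [P1]. So for $d\ge2$,
$$N'\cap M\subset W^*(A,s_1)\cap W^*(A,s_2)=A.$$
An element of $A$ commuting with $X_1$ commutes with $s_1$, and is therefore scalar. Thus $N$ is a $\mathrm{II}_1$ factor.

Finally, let disjoint sets $E_j$ be visible through unitaries $u_j$. Multiplying the $u_j$ by unitaries of $N$, we may make the projections $u_j1_{E_j}u_j^*$ orthogonal. The partial isometry $\sum_ju_j1_{E_j}$ then extends to a unitary of $M$. ∎

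In particular, for $d\ge2$ there is a largest visible set, unique up to null sets.

## 3. Divided differences and hidden sets

For a real positive definite $d\times d$ matrix $Q$ write $|v|_Q^2=v^{T}Qv$. Define the potentials
$$V(x)=\int\frac{d\mu(y)}{|x-y|^2},\qquad V_Q(x)=\int\frac{d\mu(y)}{|x-y|_Q^2}.$$
Writing $|x-y|^{-2}=\int_0^\infty e^{-t|x-y|^2}dt$ gives
$$V(x)=\int_0^\infty(1+2t)^{-d/2}e^{-t|x|^2/(1+2t)}\,dt. \tag{1}$$
Thus $V\equiv\infty$ for $d\le2$. For $d\ge3$, $V$ decreases strictly in $|x|$ from $1/(d-2)$ to $0$, and every $V_Q$ is finite and continuous.

Fixing the last variable identifies $L^2(M)$ with $L^2(\mu;\mathcal F)$, where
$$\mathcal F=\bigoplus_{n\ge0}L^2\big(\mu^n;(\mathbb C^d)^{\otimes n}\big).$$
In a kernel of $f\in\mathcal F$, each variable is followed by one leg. Below, $\mathbf u,\mathbf v$ are possibly empty strings of variables, and a dot denotes contraction with the leg following $y$.

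**Definition 2.** A point $x\in\mathbb R^d$ is **admissible** if some nonzero $f\in\mathcal F$ satisfies, almost everywhere and for strings of all lengths,
$$(x-y)\cdot f_{n+1}(\mathbf u,y)=\sigma f_n(\mathbf u), \tag{2}$$
$$(y-z)\cdot f_{n+1}(\mathbf u,y,z,\mathbf v)=\sigma\big(f_n(\mathbf u,y,\mathbf v)-f_n(\mathbf u,z,\mathbf v)\big). \tag{3}$$

Rotating all variables and legs shows that admissibility depends only on $|x|$.

**Proposition 2.** *A Borel set without admissible points is hidden. Every admissible point satisfies $\sigma^2V(x)<1$. Moreover, $A\cap N=\mathbb C1$.*

The operator $\Delta$ in the proof is a modification of Voiculescu's liberation derivation [V], written in Fock coordinates.

**Proof.** For $F\in L^2(M)$ and $0\le k\le n$ put
$$\Delta_{n,k}F=(y-z)\cdot F_{n+1}(\mathbf u,y,z,\mathbf v)+\sigma F_n(\mathbf u,z,\mathbf v)-\sigma1_{k<n}F_n(\mathbf u,y,\mathbf v),$$
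where $\mathbf u$ has length $k$ and $\mathbf v$ has length $n-k$. Each $\Delta_{n,k}$ is continuous from $L^2$ to $L^1$. Group the variables as $(\mathbf u,y)$ and $(z,\mathbf v)$, as in $\mathcal K_k\otimes\mathcal K_{n-k}$. Then $\Delta=(\Delta_{n,k})$ maps $\mathcal D$ into the algebraic tensor product $\mathcal D\otimes\mathcal D$.

By inspection, $\Delta(Fa)=(\Delta F)(1\otimes a)$ for $a\in A$, and $\Delta\ell_i^*=(\ell_i^*\otimes1)\Delta$. The corresponding relations for $g_i$ and $\ell_i$ hold in the components with $k\ge1$. For $k=0$,
$$\Delta_{n,0}(g_iF)=y_i\Delta_{n,0}F-\sigma(y_i-z_i)F_n(z,\mathbf v),\qquad \Delta_{n,0}(\ell_iF)=(y_i-z_i)F_n(z,\mathbf v).$$
The extra terms cancel in $g_i+\sigma\ell_i$. Hence $\Delta X_i=(X_i\otimes1)\Delta$ on $\mathcal D$. Proposition 1(1) with $p=4$ gives
$$\Delta(Zw)=(Z\otimes1)\Delta w,\qquad Z\in N,\ w\in\mathcal D. \tag{4}$$

Thus $\Delta$, on the span of $N\mathcal D$, is a densely defined $N$-$A$-bimodule map into $L^2(M)\otimes L^2(M)$. It is closable by the continuity of its components. The partial isometry in the polar decomposition of its closure $\bar\Delta$ embeds $(\ker\bar\Delta)^\perp$ in the coarse bimodule.

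If $F\in\ker\bar\Delta$, then for almost every $x$ the vector $f=F(\cdot,x)$ satisfies (2) and (3). These are the equations with $k=n$ and $k<n$, respectively. If $E$ has no admissible points, it follows that $F1_E=0$. So $L^2(M)1_E\perp\ker\bar\Delta$, and $E$ is hidden.

Next, (2) gives $|f_{n+1}(\mathbf u,y)|\ge\sigma|f_n(\mathbf u)|/|x-y|$. Therefore
$$\|f_{n+1}\|^2\ge\sigma^2V(x)\|f_n\|^2 .$$
For nonzero $f\in\mathcal F$ this forces $\sigma^2V(x)<1$.

Finally, let $a\in A\cap N$. Then $\Delta a=\sigma\,1\otimes a$ by definition, and $\Delta a=\sigma\,a\otimes1$ by (4). So $a$ is constant. ∎

## 4. The main theorem

**Theorem 1.** *Let $0<b<1$ and $1\le d<\infty$. The set $\{\sigma^2V\ge1\}$ is hidden. For $d\ge3$ the open set*
$$\{x:\ \sigma^2V_Q(x)<1\text{ for some }Q>0\text{ with }\operatorname{Tr}Q=1\} \tag{5}$$
*is visible. In particular:*

1. *If $d\le2$, then $\mathbb R^d$ is hidden and $m(b,d)=0$.*
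2. *If $d\ge3$, then $m(b,d)>0$.*
3. *If $d\ge3$ and $b\ge d/(2d-2)$, then $uAu^*\subset\Gamma_b(\mathbb R^d)$ for some unitary $u\in M$. If $d\ge 3$ and $b<1/(d-1)$, there is no such unitary.*

The visibility of (5) rests on an explicit solution of (2) and (3).

**Main Lemma.** *Let $d\ge3$, $Q>0$ and $\operatorname{Tr}Q=1$. Let $U$ be an open ball on which $\sigma^2V_Q\le\theta^2$, where $0<\theta<1$. Then there is $\xi\in L^2(M)$ with $\xi=\xi1_U$, $\xi_0=1_U$ and*
$$\xi a\xi^*\in L^1(N)\quad\text{for all }a\in A.$$

We encode the tuple in one operator by Clifford matrices, as in the functional calculus of McIntosh and Pryde [M-P]. The convergence condition for the resulting series is familiar from disordered Dirac operators, where dimension two is also critical [F].

**Proof.** Choose Hermitian $q\times q$ matrices $c_1,\dots,c_d$ such that $c(v)=\sum v_ic_i$ satisfies $c(v)^2=|v|_Q^2I$. Then $\sum c_i^2=I$ and $\sum\|c_i\|^2=1$. Define
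$$\xi_n(x_0,\dots,x_n)_{i_1\dots i_n}=1_U(x_n)\,\sigma^n\big[c(x_n-x_0)^{-1}c_{i_1}\cdots c(x_n-x_{n-1})^{-1}c_{i_n}\big]_{11}.$$
We have $|\xi_n|\le1_U(x_n)\prod_{j<n}\sigma|x_n-x_j|_Q^{-1}$. Hence $\|\xi_n\|\le\theta^n$ and $\xi\in L^2(M)$.

*Step 1: a product formula.* For $F\in L^2(M)$, let $F^i(x)\in L^2(M)$ be obtained by discarding $F_0$, setting the last variable equal to $x$, and setting the last tensor index equal to $i$. Put
$$(F\diamond K)_n(x_0,\dots,x_n)=\sum_{k=0}^nF_k(x_0,\dots,x_k)\otimes K_{n-k}(x_k,\dots,x_n).$$
For words $F$ and $K$, separating the term $k=n$ in the Wick formula gives
$$FK^*=F\diamond K^*+\sum_i\int F^i(x)K^i(x)^*\,d\mu(x). \tag{6}$$
The first and last expressions are continuous from $L^2\times L^2$ to $L^1(M)$. The pairing of the middle one with a word having bounded entries is also continuous. So (6) holds for all $F,K\in L^2(M)$ with $F\diamond K^*\in L^2(M)$.

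It is therefore enough to prove
$$\xi^i(x)\in L^2(N)\quad(x\in U),\qquad\quad(\xi a)\diamond\xi^*\in L^2(N)\quad(a\in C_c(U)). \tag{7}$$
Indeed, (6) then gives the lemma for $a\in C_c(U)$. Bounded almost everywhere approximation of $a1_U$ gives it for all $a\in A$.

*Step 2: resolvents.* On $\mathbb C^q\otimes L^2(M)$ put $C=\sum c_i\otimes\ell_i$. For $\lambda\in U$ and real $\eta\ne0$, let $G_\eta$ be left multiplication by the matrix function
$$G_\eta(x)=(c(\lambda-x)+\mathrm i\eta)^{-1}.$$
By ($\alpha$),
$$\|\sigma G_\eta C\|^2=\sigma^2\int\frac{d\mu(x)}{|\lambda-x|_Q^2+\eta^2}\le\theta^2.$$
So the operator $D_\lambda=c(\lambda-g)-\sigma C$ has the resolvent
$$R_\eta=(D_\lambda+\mathrm i\eta)^{-1}=\sum_{n\ge0}(\sigma G_\eta C)^nG_\eta. \tag{8}$$

We claim that $R_\eta$ preserves $\mathcal L=\mathbb C^q\otimes L^2(N)$. Write $D_\lambda=c(\lambda-X)+\sigma C^*$. The first summand is self-adjoint and affiliated with $M_q(N)$. The second is bounded and preserves $\mathcal L$ by Proposition 1(2). A Neumann series proves the claim for large $|\eta|$. Since $R_\eta$ is real analytic on each half-line, the claim holds for all $\eta\ne0$.

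Take $\lambda=x$. By (8) and dominated convergence, $\sigma[R_\eta c_i]_{11}1\to\xi^i(x)$ in $L^2(M)$ as $\eta\to0$. This proves the first half of (7).

*Step 3: a uniform bound.* Let $a\in C_c(U)$ and $\eta>0$. Put $\Phi=(\eta^2R_\eta R_{-\eta})^d$, and let $e_{11}$ be the matrix unit. The operator $\Phi$ is norm continuous in $\lambda$, so by Step 2
$$Z_\eta=\eta^{-d}\int_Ua(\lambda)\,[\Phi e_{11}\Phi]_{11}1\;d\lambda\ \in L^2(N),$$
where $d\lambda$ is Lebesgue measure.

Expand the $p=4d$ resolvents by (8). The $n$-th kernel of $[\Phi e_{11}\Phi]_{11}1$ becomes a sum over $0=k_0\le k_1\le\dots\le k_p=n$. The $l$-th resolvent contributes the factors $G_{\pm\eta}(x_j)$ for $k_{l-1}\le j\le k_l$, separated by matrices $\sigma c_i$. There are at most $(n+1)^{p-1}$ terms.

In a given term let $p_j\ge1$ be the number of factors $G_{\pm\eta}(x_j)$. Then $\sum_j(p_j-1)=p-1$. Put $\rho_j=(|\lambda-x_j|_Q^2+\eta^2)^{1/2}$. The norm of the term in $(\mathbb C^d)^{\otimes n}$ is at most
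$$\sigma^n\eta^p\prod_j\rho_j^{-p_j}\ \le\ \sum_{k=0}^n\Big(\frac\eta{\rho_k}\Big)^p\prod_{j\ne k}\frac{\sigma}{|\lambda-x_j|_Q}, \tag{9}$$
as one sees by choosing $k$ with $\rho_k$ minimal.

In the $k$-th summand substitute $\lambda=x_k+\eta t$ and use Minkowski's inequality in $t$. For $\lambda\in U$, each variable $x_j$ with $j\ne k$ contributes at most $\theta$ to the $L^2$-norm. Thus
$$\|(Z_\eta)_n\|\le\kappa\|a\|_\infty(n+1)^p\theta^n,\qquad\kappa=\int_{\mathbb R^d}(1+|t|_Q^2)^{-p/2}dt<\infty.$$
So the family $(Z_\eta)$ is bounded in $L^2(N)$.

*Step 4: the limit.* Fix distinct points $x_0,\dots,x_n$ and small balls around them with disjoint closures. By the left side of (9), the $\lambda$ outside these balls contribute $O(\eta^{p-d})$ to $(Z_\eta)_n$. In the ball around $x_k$, a term with $p_k<p$ contributes
$$O\Big(\eta^{p-d}\int\rho_k^{-(p-1)}d\lambda\Big)=O(\eta).$$

Exactly one term has $p_k=p$, namely the one with $k_1=\dots=k_{p-1}=k$. Since $G_\eta(x_k)G_{-\eta}(x_k)=\rho_k^{-2}I$, this term is
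$$\sigma^n\Big(\frac\eta{\rho_k}\Big)^p\big[G_\eta(x_0)c_{i_1}\cdots G_\eta(x_{k-1})c_{i_k}\big]_{11}\big[c_{i_{k+1}}G_{-\eta}(x_{k+1})\cdots c_{i_n}G_{-\eta}(x_n)\big]_{11}.$$
As a function of $\lambda$, $\eta^{-d}(\eta/\rho_k)^p$ is $\kappa$ times an approximate identity at $x_k$. Summing over $k$, we obtain
$$(Z_\eta)_n\longrightarrow\kappa\,\big((\xi a)\diamond\xi^*\big)_n\qquad\text{almost everywhere, as }\eta\to0.$$
By Step 3 the limit belongs to $L^2(M)$, and the convergence holds weakly. This proves the second half of (7). ∎

**Proof of the Main Theorem.** The first assertion is contained in Proposition 2. The set (5) is a countable union of balls $U$ as in the Main Lemma. By Proposition 1(3), it suffices to show that each such ball is visible.

Let $\xi=w|\xi|$ be the polar decomposition. The projections $r_j=1_{[1/j,j]}(\xi\xi^*)$ lie in $N$. Multiplying $\xi a\xi^*$ on both sides by $r_j(\xi\xi^*)^{-1/2}$ gives $r_jwaw^*r_j\in N$. Hence $wAw^*\subset N$.

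Let $B\subset1_UM1_U$ be the von Neumann algebra generated by $L^\infty(U)$ and $w^*Nw$. Checking products of generators, we get $wBw^*\subset N$. The central support $z$ of $w^*w$ in $B$ lies in $L^\infty(U)$, because $A$ is maximal abelian. From $\xi z=\xi$ and $\xi_0=1_U$ we get $z=1_U$.

Consequently there are partial isometries $v_j\in B$ with $\sum v_j^*v_j=1_U$ and $v_jv_j^*\le w^*w$. The projections $wv_jv_j^*w^*\in N$ have total trace $\mu(U)\le1$. Since $N$ is a $\mathrm{II}_1$ factor, they are the initial projections of partial isometries $n_j\in N$ with orthogonal ranges. Then $v=\sum n_jwv_j$ satisfies $v^*v=1_U$ and $vBv^*\subset N$. Extending $v$ to a unitary of $M$ shows that $U$ is visible.

The three consequences follow from (1) and Remark 1. For $d\le2$ we have $V\equiv\infty$. For $d\ge3$, the choice $Q=I/d$ shows that $\{d\sigma^2V<1\}$ is visible. This set contains the exterior of a ball. It has full measure if $d\sigma^2\le d-2$, that is, if $b\ge d/(2d-2)$. If $b<1/(d-1)$, then $\sigma^2V(0)>1$, so a ball around $0$ is hidden. ∎

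## 5. The edge of the visible set for small $b$

All moments of $Y_b$ are polynomials in $b$. In contrast, the trace of the surviving classical part is positive but smaller than every power of $b$.

**Theorem 2.** *Fix $d\ge3$. There are $C,b_0>0$, depending on $d$, such that for $b<b_0$*
$$\{|x|^2\le b^{-1}+2-Cb\}\ \text{ is hidden},\qquad\{|x|^2\ge b^{-1}+2+Cb\}\ \text{ is visible}.$$
*Consequently, as $b\to0$,*
$$m(b,d)=\frac{(2b)^{1-d/2}}{\Gamma(d/2)}\,e^{-1-1/(2b)}\,\big(1+O(b)\big).$$

**Proof.** Note that $b^{-1}+2=\sigma^2+3$. By rotation invariance we may take $x=re_1$ with $r\ge0$. All constants below depend only on $d$.

*The visible part.* For large $r$ take
$$Q=\operatorname{diag}\big(1-(d-1)r^{-4},\,r^{-4},\dots,r^{-4}\big).$$
Since $|\cdot|^{-2}$ is locally integrable, the region $|y_1|>r/2$ contributes $O(r^4e^{-r^2/8})$ to $V_Q(x)$. The remaining region contributes at most
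$$(1+O(r^{-4}))\int_{|y_1|\le r/2}\frac{d\mu(y)}{(r-y_1)^2}=r^{-2}\big(1+3r^{-2}+O(r^{-4})\big).$$
So $1/V_Q(x)\ge r^2-3-O(r^{-2})$, and Theorem 1 applies.

*The hidden part.* Let $\sigma\ge2$, and let $f$ be a unit vector satisfying (2) and (3). Define $f^i(y)\in\mathcal F$ by fixing the last variable and the last index, and put $\nu_i^2=\int\|f^i(y)\|^2d\mu(y)$. Then $\sum\nu_i^2\le1$. Integrating (2) against $\psi(y)=1+2y_1/\sigma$ gives
$$\sigma f=\int\psi(y)(r-y_1)f^1(y)\,d\mu(y)-\sum_{i\ge2}\int\psi(y)y_if^i(y)\,d\mu(y). \tag{10}$$
The first integral has norm at most $\|\psi\,(r-y_1)\|_2\,\nu_1$, and
$$\|\psi\,(r-y_1)\|_2^2=r^2-3+4(r/\sigma-1)^2+12\sigma^{-2}.$$

For $i\ge2$ the function $\psi y_i$ has mean zero. We may therefore replace $f^i(y)$ by $f^i(y)-f^i(z)$ and integrate also in $z$. By (3),
$$f^i(y)-f^i(z)=\sigma^{-1}\sum_j(y_j-z_j)\,(f^i(z))^j(y).$$
Moreover $\sum_j\iint\|(f^i(z))^j(y)\|^2d\mu(y)d\mu(z)\le\nu_i^2$. So the $i$-th integral in (10) has norm $O(\sigma^{-1})\nu_i$.

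Put $t=r^2-\sigma^2$. The Cauchy–Schwarz inequality in (10) now gives
$$3-O(\sigma^{-2})\le t+4(r/\sigma-1)^2 .$$
If $t\le0$, then $(1-r/\sigma)^2\le|t|/\sigma^2$, so the right side is at most $0$. This is impossible for large $\sigma$. If $0\le t\le3$, the right side is at most $t+36\sigma^{-4}$. Hence every admissible point has $r^2\ge\sigma^2+3-O(\sigma^{-2})$, and Proposition 2 applies.

The formula for $m(b,d)$ follows from Remark 1 and the tail estimate
$$\mu\{|x|^2\ge2s\}=\frac{s^{d/2-1}e^{-s}}{\Gamma(d/2)}\big(1+O(1/s)\big),$$
with $s=1/(2b)+1+O(b)$. ∎

## 6. Large dimension and the threshold $bd=1$

**Theorem 3.** *Let $d\to\infty$ and $b=b_d\in(0,1)$. If $\liminf bd>1$, then $m(b,d)\to1$. If $\limsup bd<1$, then there are hidden sets of measure tending to $1$, so $m(b,d)\to0$.*

The hidden half uses the equations (3) at all depths, through the following lemma.

**Lemma.** *Let $d\to\infty$ along a sequence, with $\sigma^2\ge d$. For each $d$ let $f\in\mathcal F$ be a unit vector satisfying (3). Then*
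$$\Big\|\sum_i\int y_if^i(y)\,d\mu(y)\Big\|=o(\sqrt d).$$

**Proof.** A *diagram* of length $n\ge0$ is a map $\pi:\{1,\dots,n\}\to\{0,\dots,n\}$. We picture it as a path with vertices $0,\dots,n$, whose $j$-th edge points at the vertex $\pi(j)$. With $\hat y=y/\sqrt d$, put
$$\phi_\pi(y^{0},\dots,y^{n})=\hat y^{\pi(1)}\otimes\dots\otimes\hat y^{\pi(n)}\otimes\hat y^{0},\qquad S_\pi\zeta=\zeta\otimes\phi_\pi\quad(\zeta\in\mathcal F).$$
Let $\bullet$ be the diagram of length $0$. We must show that $\|S_\bullet^*f\|\to0$.

*The limit space.* In every $L^p$ with $p<\infty$ we have $|\hat y^j|\to1$, and $\hat y^j\cdot\hat y^k\to0$ for $j\ne k$. It follows that
$$\|S_\pi^*S_\rho-\delta_{\pi\rho}I\|\to0. \tag{11}$$
Indeed, $S_\pi^*S_\pi=\|\phi_\pi\|^2I$. For $\pi\ne\rho$, the norm is the $L^2$-norm of the contraction of $\phi_\pi$ with $\phi_\rho$, aligned at the right end. Its integrand contains a factor $\hat y^j\cdot\hat y^k$ with $j\ne k$. For unequal lengths this factor comes from the last leg.

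Choose unit vectors $\zeta$ with $\langle S_\bullet^*f,\zeta\rangle=\|S_\bullet^*f\|$. Every subsequence has a further subsequence along which the limits
$$h(\pi)=\lim\langle S_\pi^*f,\zeta\rangle,\qquad t=\lim\sqrt d/\sigma\in[0,1]$$
all exist. By (11), $\sum_\pi|h(\pi)|^2\le1$. It suffices to show that $h(\bullet)=0$.

*Splitting a vertex.* Call a vertex *marked* if it is $0$ or some edge points at it. To split a marked vertex $k$, insert a new vertex $k'$ next to it, on either side but not to the left of $0$. The old edges keep their targets. The new edge, between $k$ and $k'$, points at $k$ in the diagram $\pi^+$ and at $k'$ in the diagram $\pi^-$.

On either side, (3) says that contraction of the new leg with $y^k-y^{k'}$ gives
$$\sigma\big(f(\dots,y^k,\dots)-f(\dots,y^{k'},\dots)\big).$$
Integrate this identity against $\phi_\pi$. The term containing $f(\dots,y^{k'},\dots)$ involves only $\int\phi_\pi\,d\mu(y^k)$. This tends to $0$ in $L^2$, because for $l\ge1$
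$$\Big|\int\hat y^{\otimes l}d\mu(y)\Big|^2=\iint(\hat y\cdot\hat z)^l\,d\mu(y)d\mu(z)\to0.$$
We obtain
$$h(\pi)=t\big(h(\pi^+)-h(\pi^-)\big). \tag{12}$$

*The recursion.* Consider finite real linear combinations of diagrams, with the $\ell^2$-norm. Write $\equiv$ for congruence modulo the span of all vectors $\pi-t(\pi^+-\pi^-)$. Put
$$\alpha=\inf\{\|\omega\|^2:\omega\equiv\bullet\}.$$
By (12), $|h(\bullet)|^2\le\alpha$.

We use two operations on diagrams.

- The diagram $\pi'$ is obtained by appending to $\pi$ a new edge and a new last vertex. The new edge points at $0$.
- The diagram $\pi\star\rho$ consists of $\pi$, a new edge, and the mirror image of $\rho$. The new edge points at the last vertex, which is the image of the vertex $0$ of $\rho$.

Marked vertices stay marked under these operations, and a splitting in $\pi$ or $\rho$ is a splitting in the resulting diagram. So their linear and bilinear extensions respect $\equiv$.

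Both operations are injective: in $\pi\star\rho$, the new edge is the first one pointing at the last vertex. Their ranges are disjoint, since no edge of $\pi'$ points at its last vertex. Neither range contains $\bullet$.

Splitting $\bullet$ gives $\bullet\equiv t(\bullet'-\bullet\star\bullet)$. Hence, if $\omega\equiv\bullet$, the vector $\tilde\omega=t(\omega'-\omega\star\omega)$ satisfies
$$\tilde\omega\equiv\bullet,\qquad\tilde\omega\perp\bullet,\qquad\|\tilde\omega\|^2\le\|\omega\|^2+\|\omega\|^4 .$$
The least squared norm of a convex combination of $\bullet$ and $\tilde\omega$ is $\|\tilde\omega\|^2/(1+\|\tilde\omega\|^2)$. Therefore
$$\alpha\le\frac{\alpha+\alpha^2}{1+\alpha+\alpha^2}.$$
This says $\alpha^3\le0$. So $\alpha=0$ and $h(\bullet)=0$. ∎

**Proof of Theorem 3.** Recall that $|x|/\sqrt d\to1$ in probability under $\mu$.

Suppose $\limsup bd<1$, so that $\liminf\sigma/\sqrt d>1$. For a unit solution of (2) and (3), integration of (2) gives
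$$\sigma f=\sum_ix_i\int f^i(y)\,d\mu(y)-\sum_i\int y_if^i(y)\,d\mu(y).$$
The first sum has norm at most $|x|$. The Lemma applies to every sequence of solutions, so $|x|\ge\sigma-o(\sqrt d)$ uniformly over admissible $x$. By Proposition 2, for some $\varepsilon>0$ and all large $d$ the ball $\{|x|\le(1+\varepsilon)\sqrt d\}$ is hidden.

Suppose $\liminf bd>1$. Choose $\varepsilon\in(0,1)$ with $\limsup\sigma^2/d<(1-\varepsilon)^4$. For $x=re_1$ with $r^2\ge(1-\varepsilon)d$, take
$$Q=\operatorname{diag}\Big(1-\varepsilon,\frac{\varepsilon}{d-1},\dots,\frac{\varepsilon}{d-1}\Big).$$
In $|x-y|_Q^2$ keep only the first coordinate when $|y_1|\le\varepsilon r$, and only the other coordinates when $|y_1|>\varepsilon r$. For $d\ge4$, independence and (1) in dimension $d-1$ give
$$V_Q(x)\le\frac1{(1-\varepsilon)^3r^2}+2e^{-\varepsilon^2r^2/2}\,\frac{d-1}{\varepsilon(d-3)} .$$
So $\sigma^2V_Q(x)<1$ for large $d$, uniformly in these $r$. By rotation invariance and Theorem 1, the set $\{|x|^2\ge(1-\varepsilon)d\}$ is visible. ∎

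## 7. Some questions and problems

For fixed $b$ and $d\ge3$, our criteria may leave a spherical shell or a central ball undecided.

**Problem 1.** Is the set of admissible points visible, up to a null set? If so, $\mathbb R^d$ splits into a visible and a hidden part, and the linear system (2), (3) determines both.

**Problem 2.** For $d\ge3$, find all $b$ for which the whole of $A$ is unitarily conjugate into $\Gamma_b(\mathbb R^d)$. For $d=3$, Theorem 1 gives this for $b\ge3/4$ and excludes it for $b<1/2$.

**Problem 3.** Conjugate $d$ independent $n\times n$ Gaussian Markov matrices by one unknown orthogonal matrix. Is $d=3$ the least number for which a positive proportion of the original basis vectors can be estimated, with overlap bounded below as $n\to\infty$?
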